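# Gene Regulatory Network Inference from Raw Counts of Unknown Depth: an Exact Identifiability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-cell sequencing reports neither zero nor non-zero expression exactly. Each cell is sampled at an unknown depth, which may depend on all of its genes, so the counts reveal only relative expression. This breaks conditional independence tests, including those corrected for dropouts by test-wise deletion. We show that a sparse regulatory network restores the missing scale. If genes can be switched off, the joint law of absolute expression is identifiable from Poisson counts, up to the unit of measurement, for an arbitrary depth mechanism. No parametric form, smoothness, genericity or reference gene is assumed. The sparsity required is determined exactly: for unknown networks on $p\ge3$ genes with Markov blankets of size at most $\Delta$, where $\Delta\ge12$, identifiability holds if and only if $p\ge\lfloor(\Delta+2)^2/4\rfloor+2$. With at most $d\ge3$ regulators per gene, blankets of size about $p/(d+1)$ are allowed. When unknown self-masking dropouts are added, we identify the Markov equivalence class under a bounded dynamic range, even for nearly complete networks. Finally, without these additional dropouts and under uniform regularity conditions, $O(\log p)$ cells suffice to recover all Markov blankets.

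## 1 Introduction

A gene regulatory network (GRN) records which genes directly influence the expression of which others. Causal discovery infers such a graph from the conditional independence (CI) relations among expression levels (Spirtes et al., 2000). It can be applied to single-cell data only if these relations can be recovered from what the sequencer reports.

Dai et al. (2024) gave a nonparametric answer for one kind of error. In their causal dropout model, each value is either recorded correctly or replaced by zero, with a probability depending on that value. They showed that CI relations survive once cells with zeros in the conditioning genes are deleted. Their argument needs non-zero records to be exact, and they place Poisson noise outside their model. Molecule counts, however, are commonly modeled as Poisson samples with a cell-specific depth (Svensson, 2020; Sarkar & Stephens, 2021). A non-zero count then does not determine the expression level. Genes also compete for reads, so each can cause technical zeros in all the others.

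The unknown depth is an instance of the problem of compositional data (Pearson, 1897; Aitchison, 1982), which has been handled in two ways. One is normalization, which replaces the missing scale by an assumption about it (Nixon et al., 2022). The other assumes that the covariance or precision matrix of log abundances is sparse (Friedman & Alm, 2012; Kurtz et al., 2015). Cao et al. (2019) and Zhang et al. (2023) proved that these matrices are then identified approximately, with an error vanishing as $p\to\infty$. Cao et al. also showed that a bound on the number of correlated pairs gives exact identification only when it is below $(p-1)/2$. These results concern second moments, and their graphical interpretation requires a model such as the log-normal. Hopkins et al. (2025) obtain nonparametric identification for ratios of means. We know of no nonparametric result for the joint law of an unknown network.

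Can the network itself supply the scale? Our starting point reverses the principle of test-wise deletion. Under dropouts, the non-zero values are exact. Under unknown depth, the *biological zeros* are exact, because rescaling leaves them unchanged (§2.5). A gene whose neighbors are off is independent of the rest of the cell and can serve as an internal spike-in. The difficulty is that both the neighbors and the law of this gene are unknown. We determine when the difficulty can be overcome (§3), and then treat additional dropouts (§4) and sample size (§5).

**Contributions.** **1)** We characterize when the law of absolute expression is identifiable from raw counts, by a graphical criterion for a known graph (Theorem 1) and an exact threshold for an unknown one (Theorem 2). **2)** We identify the Markov equivalence class when self-masking dropouts, Poisson noise and arbitrary depth occur together (Theorem 3). **3)** We show that a number of cells logarithmic in the number of genes suffices (Theorem 4).

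## 2 Causal Model for Sequencing and Motivation

We describe the model in §2.2 and relate it to existing ones in §2.3. The obstacles are shown in §2.4, and the idea that overcomes them in §2.5.

### 2.1 Warmup: Graphs and Markov Blankets

Let $V=\{1,\dots,p\}$ index the genes, with $p\ge3$. In a directed acyclic graph (DAG), the *family* of a gene consists of the gene and its parents. The *moral graph* joins genes that lie in a common family, and a gene's neighbors in it form its *Markov blanket*. Two DAGs are Markov equivalent if they have the same d-separations. A law is *faithful* to a DAG if its CI relations are exactly these d-separations. A clique of an undirected graph is *dominating* if every other vertex has a neighbor in it.

### 2.2 A Causal Model for Raw Counts

Let $\mathbf Z\in[0,\infty)^p$ be the true expression levels. Gene $i$ is *on* if $Z_i>0$ and *off* otherwise. Let $D_i\in\{0,1\}$ be dropout indicators and $U>0$ the depth of the cell. The observed counts are conditionally independent, with

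$$
Y_i=(1-D_i)Z_i,\qquad X_i\mid(\mathbf Z,\mathbf D,U)\sim\operatorname{Poisson}(UY_i).\tag{1}
$$

**The joint law of $U$ with $(\mathbf Z,\mathbf D)$ is unrestricted.** Unknown gene-specific capture efficiencies are absorbed into the units of the $Z_i$, which changes no CI relation.

Call two laws of $\mathbf Y$ *confusable* if some choice of depths gives them the same law of $\mathbf X$. Write $[y]=y/\sum_iy_i$ for the composition of $y$, with $[0]=0$.

**Proposition 1 (What the counts reveal).** *Two laws of $\mathbf Y$ are confusable if and only if they give the same law of $[\mathbf Y]$.*

In particular, $\mathbf Y$ is confusable with $c\mathbf Y$ for each constant $c>0$. We call a class of laws *identifiable* if any two confusable members are related by such a rescaling.

### 2.3 Existing Models as Instances

**Example 1 (Causal dropout model).** Dai et al. (2024) observe $\mathbf Y$ itself. Model (1) degrades their observation further.

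**Example 2 (Zeros from sampling).** Let $\mathbf D=0$, as in the Poisson measurement model of Sarkar & Stephens (2021). An expressed gene is recorded as zero with probability $e^{-UZ_i}$, so technical zeros remain and depend on expression.

**Example 3 (Competition for reads).** Let $U=L/\sum_jY_j$ for a library size $L$. Given their total, the counts are multinomial, and the chance of a technical zero depends on every gene.

### 2.4 Why Deletion and Sparsity Are Not Enough

**Example 4.** Let $Z_1,Z_2,U$ be independent with finite variances, and let $\mathbf D=0$. Then $\operatorname{Cov}(X_1,X_2)=\operatorname{Var}(U)\,\mathbb EZ_1\,\mathbb EZ_2$. Test-wise deletion leaves this spurious dependence in place, since the conditioning set is empty.

**Example 5.** Let $E_0,\dots,E_p$ be independent standard normals. Define log expressions by $W_1=E_1$, $W_2=E_2$, and $W_i=W_{i-1}+E_i$ for $i\ge3$. Gene 1 is isolated. Adding $E_0$ to every $W_i$ creates the edge $1\to2$ and changes no ratio. Thus sparsity alone does not identify the graph, however large $p$ is.

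### 2.5 Motivation: Silenced Neighbors Make a Spike-in

**Example 6.** Consider the chain $1\to2\to3\to4\to5$, with genes that can be off and $\mathbf D=0$. Among cells in which exactly genes $1,3,5$ are on, these three genes are independent. By Kotlarski's (1967) lemma, their ratios determine their three laws up to a common factor.

Now take the cells in which exactly genes $1,2,5$ are on. Gene 5 has the law just found and is independent of $(Z_1,Z_2)$. Deconvolving it from $(Z_1/Z_5,\,Z_2/Z_5)$ gives the law of $(Z_1,Z_2)$ in these cells in absolute units.

The on/off patterns alone would not suffice. They miss a regulator that changes the level of its target without changing the probability that the target is on.

## 3 Causal Discovery from Raw Counts

**Assumptions 1.** In this section:

- *(A1)* The law of $\mathbf Z$ has the same null sets as the product of its marginals, and $0<\mathbb P(Z_i=0)<1$ for all $i$.
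- *(A2)* $\mathbb EZ_i^\delta<\infty$ for all $i$ and some $\delta>0$.
- *(A3)* Technical zeros arise from sampling, so that $\mathbf D=0$ and $\mathbf Y=\mathbf Z$.

Assumption (A1) is the usual positivity condition together with the presence of biological zeros. It holds, for example, in hurdle graphical models (McDavid et al., 2019). The non-zero values may be discrete or continuous. We relax (A3) in §4.

### 3.1 Interactions and the Markov Network

Let $P$ be the law of $\mathbf Z$. For $S\subseteq V$, define a finite measure on $\mathbb R^S$ by

$$
\mu_S(B)=\frac{P(\text{exactly the genes in }S\text{ are on, and }\log\mathbf Z_S\in B)}{P(\mathbf Z=0)}.
$$

These measures determine $P$. Write $\mu_i=\mu_{\{i\}}$. By (A1) and Möbius inversion, there are functions $\Phi_T$ of $w_T$, unique almost everywhere, such that

$$
\mu_S=\exp\Big(\sum_{T\subseteq S,\ |T|\ge2}\Phi_T\Big)\bigotimes_{i\in S}\mu_i\qquad\text{for all }S.\tag{2}
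$$

A set $T$ with $|T|\ge2$ is an *interaction* if $\Phi_T$ is not almost everywhere zero. The *Markov network* $H(P)$ joins genes that lie in a common interaction. The following facts are the Hammersley–Clifford argument (Grimmett, 1973; Besag, 1974).

**Lemma 1.** *If the density of $P$ with respect to a product measure is a product of positive factors, each interaction lies within the variables of one factor. Genes $i,j$ are non-adjacent in $H(P)$ if and only if $Z_i\perp\!\!\!\perp Z_j\mid\mathbf Z_{V\setminus\{i,j\}}$.*

So if $P$ is Markov to a DAG, its interactions lie within families, and $H(P)$ is a subgraph of the moral graph.

### 3.2 Identification with a Known Graph

**Theorem 1 (Graphical criterion).** *Let $H_0$ be a graph with three pairwise non-adjacent vertices. The class of laws satisfying (A1)–(A2) with $H(P)\subseteq H_0$ is identifiable if and only if $H_0$ has no dominating clique.*

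A dominating clique can act as a global amplifier: when its genes are on, every other gene may follow their common scale.

### 3.3 Identification with an Unknown Graph

When the graph is unknown, a gene that is a valid spike-in under one explanation of the data may be regulated under another. Let $\mathcal P_p(\Delta,r)$ be the class of laws satisfying (A1)–(A2) whose Markov network has maximum degree at most $\Delta$ and whose interactions have at most $r$ genes. For integers $\Delta,r\ge2$, put

$$
N=N(\Delta,r)=\max_{2\le m\le r}m(\Delta+2-m).
$$

**Theorem 2 (Exact threshold).**

1. *If $p\ge\max\{N+2,\ 4\Delta+3\}$, then $\mathcal P_p(\Delta,r)$ is identifiable.*
2. *If $3\le p\le N+1$, then $\mathcal P_p(\Delta,r)$ contains two confusable laws with different Markov networks.*

*Hence, whenever $N>4\Delta$, identifiability holds if and only if $p\ge N+2$. This is the case, for example, when $r\ge5$ and $\Delta\ge16$.*

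**Corollary 1 (Gene regulatory networks).** *Consider the laws satisfying (A1)–(A2) that are Markov to some DAG whose Markov blankets have size at most $\Delta$.*

1. *For $\Delta\ge12$, this class is identifiable if and only if $p\ge\lfloor(\Delta+2)^2/4\rfloor+2$.*
2. *For $\Delta\ge2$, the subclass with at most $d\ge1$ parents per gene is identifiable if $p\ge\max\{d+1,4\}\,\Delta+3$.*

*In the identifiable cases, confusable members that are faithful to their DAGs have Markov equivalent DAGs.*

For $20{,}000$ genes, part 1 allows blankets of size $280$. With at most nine regulators per gene, part 2 allows blankets of size $1{,}999$. Because the whole law is recovered, we do not need the *faithful observability* assumption of test-wise deletion (Strobl et al., 2018; Tu et al., 2019; Dai et al., 2024). In particular, regulation that acts only when a repressor is off is identified too.

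## 4 On Additional Dropouts

We now drop (A3). A zero of $\mathbf Y$ may be technical, so conditioning on it no longer separates genes. A non-zero value is still known only up to scale. Exact conditioning is nevertheless possible if detected values have a bounded range: when the ratio of two genes approaches its maximum, both are forced to the ends of their ranges. The idea is related to identification at infinity (Chamberlain, 1986).

Let $\gamma_S(B)=\mathbb P(Y_i>0\text{ for all }i\in S,\ \log\mathbf Y_S\in B)$. Here the genes outside $S$ are marginalized.

**Assumptions 2.** In this section, the following replace Assumptions 1.

- *(B1)* $\mathbf Z$ is Markov to a DAG $G$. Given $\mathbf Z$, the $D_i$ are independent, and $\mathbb P(D_i=0\mid\mathbf Z)=\pi_i(Z_i)$ for unknown functions $\pi_i$.
- *(B2)* There are non-zero finite measures $\nu_i$ with compact supports $K_i\subset\mathbb R$ such that each $\gamma_S$ has a continuous positive density $g_S$ on $\prod_{i\in S}K_i$ with respect to $\bigotimes_{i\in S}\nu_i$.
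- *(B3)* If $Z_i\perp\!\!\!\perp Z_j\mid\mathbf Z_S$ among cells in which $\mathbf Y_{S\cup\{i,j\}}$ has no zeros, then $S$ d-separates $i$ and $j$.

Assumption (B1) is the causal dropout model, and (B3) is the consequence of faithfulness and faithful observability used by Dai et al. (2024). The added assumption is (B2). It holds if each gene has a jointly continuous positive conditional density with respect to a compactly supported finite measure, is detected with positive probability, and is never detected below some positive limit. The functions $\pi_i$ are absorbed into the $\nu_i$ and need no smoothness.

Call a DAG *loose* if it has a topological order in which the $k$-th gene has at most $\max\{k-3,0\}$ parents. A loose DAG can have $\binom{p-2}{2}$ edges. Every DAG with at most $d\ge1$ parents per gene and at least $d+2$ parentless genes is loose.

**Theorem 3 (Dropouts, sampling and depth together).** *Let two models of the form (1) satisfy (B1)–(B3), with DAGs $G$ and $G'$, and suppose they give the same law of $\mathbf X$.*

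1. *If each gene has at most $p-3$ parents in both DAGs, then the measures $\gamma_V$ agree after a rescaling, and the moral graphs are equal.*
2. *If both DAGs are loose, they are Markov equivalent.*

## 5 The Number of Cells Required

The measures $\mu_S$ involve events on all $p$ genes, which are exponentially rare. They can be replaced by local events, since it is enough to switch off the neighbors of a window of bounded size.

Fix $\Delta,r$ and let $p_0=\max\{N+2,4\Delta+3\}$. Fix constants $\theta,\eta,M>0$ and a set $\mathcal F\subseteq\mathcal P_{p_0}(\Delta,r)$ that is compact in total variation. For $|K|=p_0$, let $P^K$ be the law of $\mathbf Z_K$ given that all other genes are off. A model with $p\ge p_0$, $\mathbf D=0$ and $P\in\mathcal P_p(\Delta,r)$ is *regular* if:

- *(R1)* Every $P^K$ belongs to $\mathcal F$.
- *(R2)* $P(Z_i=0\mid\mathbf Z_{V\setminus\{i\}})\ge\theta$ and $\mathbb E[|\log Z_i|;Z_i>0]\le M$ for all $i$, and $\mathbb E|\log U|\le M$.
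- *(R3)* Each edge $ij$ of $H(P)$ lies in some $K$ for which $P^K$ is at total variation distance at least $\eta$ from every law satisfying $Z_i\perp\!\!\!\perp Z_j\mid\mathbf Z_{K\setminus\{i,j\}}$.

**Theorem 4 (Logarithmic sample size).** *There are a constant $C=C(\Delta,r,\theta,\eta,M,\mathcal F)$ and an estimator with the following property. For every regular model and every $\alpha\in(0,1)$, given the counts of $n\ge C\log(p/\alpha)$ independent cells, the estimator returns $H(P)$ with probability at least $1-\alpha$.*

## 6 Conclusion and Discussions

Biological zeros and sparsity together determine the population law of absolute expression from relative counts, and we have found how much sparsity is needed. A bounded dynamic range plays a similar role when the zeros are contaminated by further dropouts.

Several limitations remain. The Poisson form of the sampling noise is assumed. The constant in Theorem 4 comes from compactness and is not explicit, and we give neither an efficient algorithm nor experiments. When $N\le4\Delta$, Theorem 2 locates the threshold only within a factor of two. Finally, we do not settle the case in which biological zeros, unknown additional dropouts and an unbounded range occur together.

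## References

- Aitchison, J. (1982). The statistical analysis of compositional data. *JRSS B* 44.
- Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *JRSS B* 36.
- Cao, Y., Lin, W., Li, H. (2019). Large covariance estimation for compositional data via composition-adjusted thresholding. *JASA* 114.
- Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* 32.
- Dai, H., Ng, I., Luo, G., Spirtes, P., Stojanov, P., Zhang, K. (2024). Gene regulatory network inference in the presence of dropouts: a causal view. *ICLR*. arXiv:2403.15500.
- Evdokimov, K., White, H. (2012). Some extensions of a lemma of Kotlarski. *Econometric Theory* 28.
- Friedman, J., Alm, E. (2012). Inferring correlation networks from genomic survey data. *PLoS Comput. Biol.* 8.
- Grimmett, G. (1973). A theorem about random fields. *Bull. London Math. Soc.* 5.
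- Hopkins, G., et al. (2025). Nonparametric identification and estimation of ratios of multi-category means under preferential sampling. arXiv:2510.23920.
- Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20.
- Kurtz, Z., et al. (2015). Sparse and compositionally robust inference of microbial ecological networks. *PLoS Comput. Biol.* 11.
- McDavid, A., Gottardo, R., Simon, N., Drton, M. (2019). Graphical models for zero-inflated single cell gene expression. *Ann. Appl. Stat.* 13.
- Nixon, M. P., et al. (2022). Scale reliant inference. arXiv:2201.03616.
- Pearson, K. (1897). On a form of spurious correlation which may arise when indices are used in the measurement of organs. *Proc. R. Soc. London* 60.
- Sarkar, A., Stephens, M. (2021). Separating measurement and expression models clarifies confusion in single-cell RNA sequencing analysis. *Nature Genetics* 53.
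- Spirtes, P., Glymour, C., Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
- Strobl, E., Visweswaran, S., Spirtes, P. (2018). Fast causal inference with non-random missingness by test-wise deletion. *Int. J. Data Sci. Anal.* 6.
- Svensson, V. (2020). Droplet scRNA-seq is not zero-inflated. *Nature Biotechnology* 38.
- Teicher, H. (1961). Identifiability of mixtures. *Ann. Math. Statist.* 32.
- Tu, R., et al. (2019). Causal discovery in the presence of missing data. *AISTATS*.
- Verma, T., Pearl, J. (1988). Causal networks: semantics and expressiveness. *UAI*.
- Zhang, S., Wang, H., Lin, W. (2023). CARE: Large precision matrix estimation for compositional data. arXiv:2309.06985.

# Appendix

## A Proofs of Main Results

Throughout, $\mathbf 1$ is the all-ones vector and $\mathrm i=\sqrt{-1}$.

### A.1 Proof of Proposition 1

We use the classical identifiability of Poisson mixtures (Teicher, 1961). For $s\in(0,1)^p$,

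$$
\mathbb E\prod_j(1-s_j)^{X_j}=\mathbb E\exp\Big(-\sum_js_jUY_j\Big).
$$

A Laplace transform on an open set determines the law. So the law of $\mathbf X$ determines that of $U\mathbf Y$, and hence that of $[U\mathbf Y]=[\mathbf Y]$. Conversely, take $U=1/\sum_jY_j$, with $U=1$ when $\mathbf Y=0$. Then $U\mathbf Y=[\mathbf Y]$. ∎

### A.2 Proof of Lemma 1

Let $f$ be the density. For $|T|\ge2$, inverting (2) gives, almost everywhere,

$$
\Phi_T(\log z_T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\log f(z_S,0_{V\setminus S}),
$$

because constants and one-gene terms cancel. If a factor of $f$ omits some $j\in T$, its contributions from $S$ and $S\cup\{j\}$ cancel too. This proves the first claim.

The stated CI relation holds exactly when the density is a product of a factor omitting $z_i$ and a factor omitting $z_j$. By the first claim, this excludes any interaction containing both genes. Conversely, if there is no such interaction, (2) provides the two factors. ∎

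### A.3 Calibration and Reference Genes

Let $P,P'$ be confusable laws satisfying (A1)–(A2), with Markov networks $H,H'$. Write $\hat\mu_S(s)=\int e^{\mathrm i s\cdot w}\,d\mu_S(w)$. When $\sum_js_j=0$, the integrand depends only on ratios. Proposition 1 therefore gives

$$
\hat\mu_S(s)=\hat\mu'_S(s)\qquad\text{whenever }\sum_{j\in S}s_j=0.\tag{3}
$$

We also use the following fact.

$(*)$ *Let $\sigma$ be a finite signed measure on $\mathbb R$ with $\int e^{\delta w}d|\sigma|<\infty$ for some $\delta>0$. If $\hat\sigma$ vanishes on an open interval, then $\sigma=0$.*

Indeed, $\hat\sigma$ is continuous on the strip $-\delta\le\operatorname{Im}s\le0$ and holomorphic inside. Schwarz reflection across the interval and the identity theorem show that it vanishes everywhere. By (A2), this applies to the measures $\mu_j,\mu'_j$ and their differences.

The next lemma is Kotlarski's argument propagated along a graph. For the use of tail conditions to allow zeros of characteristic functions, see Evdokimov & White (2012).

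**Lemma 2 (Calibration).** *Let $\Gamma$ be the complement of $H\cup H'$. If $\Gamma$ is connected and contains a triangle, then after rescaling $P'$ we have $\mu_j=\mu'_j$ for all $j$.*

*Proof.* Near $s=0$, the ratios $\rho_j=\hat\mu'_j/\hat\mu_j$ are defined and continuous, and $\rho_j(0)=1$ by (3). On a clique of $\Gamma$, both measures in (2) are products. Hence $\rho_j(s)\rho_k(-s)=1$ for every edge $jk$ of $\Gamma$.

For a triangle $a,b,c$, this gives $\rho_a(s)=\rho_b(s)=1/\rho_c(-s)$. Equation (3) also gives $\rho_a(s)\rho_b(t)\rho_c(-s-t)=1$. Thus $\rho_a(s+t)=\rho_a(s)\rho_a(t)$ near zero. By continuity and $\rho_a(-s)=\overline{\rho_a(s)}$, we have $\rho_a(s)=e^{\mathrm i\tau s}$ near zero for some real $\tau$. Connectivity gives the same formula for every $\rho_j$. Multiply $\mathbf Z'$ by $e^{-\tau}$ and apply $(*)$ to $\mu_j-\mu'_j$. ∎

Suppose now that $\mu_j=\mu'_j$ for all $j$, but $P\ne P'$. Call $T$ *discordant* if $\Phi_T$ and $\Phi'_T$ differ on a set of positive measure. By (2), discordant sets exist. Each is an interaction of $P$ or of $P'$, and so is a clique of $H$ or of $H'$. Let $m\ge2$ be their smallest size, and call a discordant set of size $m$ *minimal*.

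**Lemma 3 (Reference gene).** *Let $T$ be minimal, and let $a\notin T$ have no $H$-neighbor in $T$. Then there is $S\subseteq T$ with $|S|\ge m-1$ such that $S\cup\{a\}$ is discordant and is a clique of $H'$. The same holds with $H$ and $H'$ exchanged.*

*Proof.* We have $\Phi_{S\cup\{a\}}=0$ for all non-empty $S\subseteq T$. Suppose this also held for $\Phi'$. Then (2) would give $\mu_{T\cup\{a\}}=\mu_T\otimes\mu_a$ and $\mu'_{T\cup\{a\}}=\mu'_T\otimes\mu_a$. By (3),

$$
\big(\hat\mu_T(s)-\hat\mu'_T(s)\big)\,\hat\mu_a\Big(-\sum_{j\in T}s_j\Big)=0\qquad\text{for all }s\in\mathbb R^T.
$$

By $(*)$, the second factor is non-zero on a dense set, so $\mu_T=\mu'_T$. No proper subset of $T$ is discordant, so (2) gives $\Phi_T=\Phi'_T$. This is a contradiction.

Hence $S\cup\{a\}$ is an interaction of $P'$ for some non-empty $S\subseteq T$. It is not an interaction of $P$, so it is discordant and has at least $m$ elements. ∎

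### A.4 Perturbations That Leave All Ratios Unchanged

Let $\varphi$ be the standard normal density. Choose a *core* $K\subseteq V$, and *attach* each gene $b\notin K$ to a set $A_b\subseteq K$ of size one or two. For $S\subseteq V$ and $w\in\mathbb R^S$, put

$$
f_S(w)=\prod_{j\in S\cap K}\varphi(w_j)\prod_{b\in S\setminus K}\Big[\frac1{\cosh w_b}\prod_{j\in A_b\cap S}\big(\cosh(w_b)\,\varphi(w_b-w_j)\big)\Big],\qquad f_\varnothing=1.
$$

Let $T\subseteq K$ be non-empty, let $h$ be a bounded function of $w_T$, and choose $\varepsilon>0$ with $\varepsilon|h|\le1/2$. Define a law $P[T,h]$ by

$$
\mu_S(dw)=f_S(w)\big(1+\varepsilon h(w_T)\,\mathbb 1\{T\subseteq S\}\big)\,dw.
$$

The integral over $w_b$ of a bracket times $1+e^{w_b/2}$ is at most a constant times $\prod_{j\in A_b\cap S}e^{2|w_j|}$. The Gaussian factors therefore make every $\mu_S$ finite and give (A2) with $\delta=1/2$. The density is positive, so (A1) holds. Its factors involve single genes, the pairs $\{b,j\}$ with $j\in A_b$, and the set $T$.

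For $A\subseteq K$, define the bounded function

$$
c_A(w)=e^{2\pi^2|A|}\cos\Big(2\pi\sum_{j\in A}w_j\Big),\qquad c_\varnothing=1.
$$

**Lemma 4.** *Let $J=S\cap K$ be non-empty, and suppose $A_b\cap S\ne\varnothing$ for all $b\in S\setminus K$. For each $A\subseteq J$, the function $f_S\,(c_A-c_{J\setminus A})$ integrates to zero along every line $\{w+t\mathbf 1:t\in\mathbb R\}$.*

*Proof.* Along the line, each bracket is either constant or a constant times $\cosh(w_b+t)$. Their product is a finite linear combination of functions $e^{kt}$ with $k\in\mathbb Z$. It therefore suffices to prove $I(A)=I(J\setminus A)$, where

$$
I(A)=\int_{\mathbb R}e^{kt}\,c_A(w+t\mathbf 1)\prod_{j\in J}\varphi(w_j+t)\,dt.
$$

Since $\varphi(x\mp2\pi\mathrm i)=\varphi(x)\,e^{2\pi^2\pm2\pi\mathrm ix}$, we have

$$
I(A)=\operatorname{Re}\int_{\mathbb R}e^{kt}\prod_{j\in A}\varphi(w_j+t-2\pi\mathrm i)\prod_{j\in J\setminus A}\varphi(w_j+t)\,dt.
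$$

The integrand is entire and has Gaussian decay in horizontal strips, so we may replace $t$ by $t+2\pi\mathrm i$. This leaves $e^{kt}$ unchanged, removes the shift from the factors in $A$, and shifts those in $J\setminus A$ by $+2\pi\mathrm i$. The real part of the new integral is $I(J\setminus A)$. ∎

Suppose two laws of this form are such that, for every $S$, the difference of the densities of $\mu_S$ integrates to zero along these lines. By Fubini's theorem, the two measures $\mu_S$ integrate every bounded function of ratios equally. In particular their total masses agree, so the normalizing constants $P(\mathbf Z=0)=1/\sum_S\mu_S(\mathbb R^S)$ agree. The two laws are then confusable by Proposition 1.

### A.5 Proof of Theorem 1

*Sufficiency.* Suppose $H_0$ has no dominating clique. Its complement is connected, since two vertices from different components of the complement would form a dominating edge. The complement contains a triangle by hypothesis. So Lemma 2 applies to any confusable pair in the class.

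If the calibrated laws differ, take a minimal set $T$. It is a clique of $H_0$, so some $a\notin T$ has no $H_0$-neighbor in $T$. Lemma 3 gives $a$ at least $m-1\ge1$ neighbors in $T$ in the graph $H'\subseteq H_0$. This is a contradiction.

*Necessity.* Let $T$ be a dominating clique. Take the core $K=T$ and attach each other gene to one of its neighbors in $T$. The laws $P[T,0]$ and $P[T,c_T-1]$ belong to the class by Lemma 1. Their measures $\mu_S$ differ only when $T\subseteq S$, and there Lemma 4 applies with $A=J=T$. The laws are therefore confusable and distinct.

Some gene $b$ lies outside $T$, and $\mu_b(dw)=dw/\cosh w$ under both laws. This measure is not invariant under any non-zero shift, so the laws are not rescalings of one another. ∎

### A.6 Proof of Theorem 2

**Part 1.** Let $P,P'\in\mathcal P_p(\Delta,r)$ be confusable. The graph $H\cup H'$ has maximum degree at most $2\Delta$. Since $p\ge4\Delta+3$, any two genes have a common neighbor in its complement $\Gamma$. Thus $\Gamma$ is connected and contains a triangle. Apply Lemma 2, and suppose that the calibrated laws differ. The minimal sets have size $m$ with $2\le m\le r$.

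Consider all pairs consisting of a minimal set and one of the graphs $H,H'$ in which that set is a clique. For each pair, count the genes outside the set that have no neighbor in it in that graph. Choose a pair for which this count, $\ell$, is smallest. By symmetry, we may write it as $(T,H)$.

For $b\notin T$, let $d(b)$ and $d'(b)$ be its numbers of neighbors in $T$ in $H$ and $H'$. The degree bound gives

$$
\sum_{b\notin T}d(b)\le m(\Delta-m+1),\qquad\sum_{b\notin T}d'(b)\le m\Delta.\tag{4}
$$

*Case $m\le3$.* If one of $d(b),d'(b)$ is zero, the other is at least $m-1$ by Lemma 3. Otherwise their sum is at least $2\ge m-1$. Summing over $b$ and using (4),

$$
(m-1)(p-m)\le2m\Delta-m(m-1).
$$

Hence $p\le2m\Delta/(m-1)\le4\Delta$, a contradiction.

*Case $m\ge4$.* We claim that

$$
\sum_{b\notin T}d(b)\ge p-m-1.\tag{5}
$$

This is immediate if $\ell=0$. Otherwise take $a\notin T$ with $d(a)=0$, and let $S$ be given by Lemma 3. Put $T'=T$ if $S=T$, and $T'=S\cup\{a\}$ otherwise. In both cases $T'$ is minimal, is a clique of $H'$, and shares at least $m-1$ genes with $T$.

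By the choice of $(T,H)$, at least $\ell$ genes outside $T'$ have no $H'$-neighbor in $T'$. By Lemma 3, each of them has at least $m-1$ neighbors in $T'$ in the graph $H$, and hence at least $m-2\ge2$ in $T$. At most one of them lies in $T$, because $|T\setminus T'|\le1$.

So among the $p-m$ genes outside $T$, exactly $\ell$ have $d(b)=0$ and at least $\ell-1$ have $d(b)\ge2$. This proves (5). Combining (4) and (5) gives

$$
p\le m(\Delta+2-m)+1\le N+1,
$$

again a contradiction.

**Part 2.** Let $m^*$ attain the maximum defining $N$, so that $2\le m^*\le\Delta+1$. Put $m=\min\{m^*,p-1\}$. Then $2\le m\le r$ and

$$
m+1\le p\le m+1+m(\Delta-m+1).
$$

Take the core $K=C\cup\{u,v\}$, where $|C|=m-1$. Divide the remaining genes into $m$ groups, possibly empty, each of size at most $\Delta-m+1$. Attach one group to each gene of $C$, and attach the last group, $B$, to both $u$ and $v$. For $x\in\{u,v\}$, define

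$$
h_x=c_{C\cup\{x\}}+c_{\{x\}}-c_C-1,\qquad P^x=P[C\cup\{x\},h_x],
$$

using the same $\varepsilon$ for both laws. By Lemma 1, each core gene has degree at most $(m-1)+(\Delta-m+1)=\Delta$, and each other gene has degree at most two. Interactions have at most $m$ genes. So $P^u,P^v\in\mathcal P_p(\Delta,r)$.

The measures $\mu_S$ of the two laws coincide except in the following three cases. In each, every attached gene has a member of $A_b$ in $S$.

| $J=S\cap K$ | Difference of densities, divided by $\varepsilon f_S$ |
|---|---|
| $C\cup\{u\}$ | $h_u=(c_J-c_\varnothing)+(c_{\{u\}}-c_C)$ |
| $C\cup\{v\}$ | $-h_v=-(c_J-c_\varnothing)-(c_{\{v\}}-c_C)$ |
| $C\cup\{u,v\}$ | $h_u-h_v=(c_{C\cup\{u\}}-c_{\{v\}})+(c_{\{u\}}-c_{C\cup\{v\}})$ |

Each parenthesis has the form $c_A-c_{J\setminus A}$. By Lemma 4, the two laws are confusable.

Finally, the function $\Phi_{C\cup\{u\}}$ of $P^u$ is $\log(1+\varepsilon h_u)$. It is not almost everywhere zero, because $h_u$ is a non-zero trigonometric polynomial. So $u$ is adjacent to every gene of $C$ in $H(P^u)$. No factor of $P^v$ contains both $u$ and a gene of $C$, so $u$ is adjacent to none of them in $H(P^v)$. ∎

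### A.7 Proof of Corollary 1

By Lemma 1, the class is contained in $\mathcal P_p(\Delta,\Delta+1)$. For this value of $r$ we have $N=\lfloor(\Delta+2)^2/4\rfloor$, which exceeds $4\Delta$ when $\Delta\ge12$. Theorem 2 gives sufficiency in part 1.

For necessity, we show that $P^u$ is Markov to a DAG with blankets of size at most $\Delta$. The case of $P^v$ is symmetric. Order the genes as $C$, $u$, $B$, $v$, and then the rest, and assign parents as follows.

- A gene of $C\cup\{u\}$ has all earlier genes as parents.
- A gene of $B$ has $u$ and the earlier genes of $B$ as parents.
- The parents of $v$ are the genes of $B$.
- Each remaining gene has as its parent the gene to which it is attached.

Integrating the density in reverse order shows that $P^u$ factorizes over this DAG. Every parent set is a clique, so the moral graph is the skeleton. In it, core genes have degree at most $\Delta$, genes of $B$ have degree $|B|+1\le\Delta-m+2\le\Delta$, and all other genes have degree one.

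For part 2, apply Theorem 2 with $r=d+1$, noting that $N\le(d+1)\Delta$. The last assertion holds because rescaling preserves CI relations. ∎

## B Proof of Theorem 3

Under (B1), $\gamma_S$ is the law of $\mathbf Z_S$ weighted by $\prod_{j\in S}\pi_j(z_j)\mathbb 1\{z_j>0\}$, written in log coordinates. If $C$ d-separates $A$ from $B$, the conditional law of $\mathbf Z_{A\cup B}$ given $\mathbf Z_C$ is a product, and this weighting preserves the product form. Hence, with $g_\varnothing=1$,

$$
g_{A\cup B\cup C}\;g_C=g_{A\cup C}\;g_{B\cup C}.\tag{6}
$$

This holds almost everywhere, and so everywhere on the support by continuity. By Proposition 1, $\gamma_S$ and $\gamma'_S$ give the same integral to each bounded measurable function that is invariant under $w\mapsto w+t\mathbf 1$.

**Step 1: aligning the ranges.** Let $\underline w_j$ and $\overline w_j$ be the minimum and maximum of $K_j$. For $a\ne b$, the essential supremum of $w_a-w_b$ is $\overline w_a-\underline w_b$. Therefore $\overline w'_a-\overline w_a=\underline w'_b-\underline w_b$ for all $a\ne b$. Since $p\ge3$, all these differences equal one constant. Rescale the second model to make that constant zero.

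**Step 2: conditioning on an extreme ratio.** Fix distinct $a,b\in S$ and put $R=S\setminus\{a,b\}$ and $\nu_R=\bigotimes_{j\in R}\nu_j$. Let

$$
E_\epsilon=\{w_a-w_b>\overline w_a-\underline w_b-\epsilon\},\qquad m_\epsilon=(\nu_a\otimes\nu_b)(E_\epsilon)>0.
$$

For a bounded continuous function $\chi$ on $\mathbb R^R$, the integral

$$
I_\epsilon(\chi)=\int_{E_\epsilon}\chi\big(w_R+(\overline w_a-w_a)\mathbf 1\big)\,d\gamma_S
$$

is the same in both models, by shift invariance. On $E_\epsilon$, the coordinates $w_a$ and $w_b$ are within $\epsilon$ of $\overline w_a$ and $\underline w_b$. Uniform continuity gives

$$
\lim_{\epsilon\downarrow0}\frac{I_\epsilon(\chi)}{m_\epsilon}=\int\chi(w_R)\,g_S(\overline w_a,\underline w_b,w_R)\,d\nu_R,
$$

and likewise in the second model. Taking $\chi=1$ shows that $m'_\epsilon/m_\epsilon$ tends to some $\kappa\in(0,\infty)$. Thus

$$
g_S(\overline w_a,\underline w_b,\cdot)\,\nu_R=\kappa\,g'_S(\overline w_a,\underline w_b,\cdot)\,\nu'_R.\tag{7}
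$$

With $R=\{j\}$, this shows that $\nu'_j$ has a continuous positive density with respect to $\nu_j$. Absorbing these densities into the $g'_S$, we may assume $\nu'_j=\nu_j$ for all $j$. Then $m'_\epsilon=m_\epsilon$ and $\kappa=1$. By (7), the function

$$
F_S=\log g_S-\log g'_S
$$

vanishes whenever one coordinate is at its maximum and another is at its minimum.

**Step 3: extension to the interior.** *If $|S|\ge2$ and $F_S$ is a sum of functions of at most $|S|-2$ coordinates each, then $F_S=0$.*

Fix $a\in S$. Each summand omits a coordinate of $S\setminus\{a\}$, so

$$
\sum_{J\subseteq S\setminus\{a\}}(-1)^{|J|}F_S\big(\overline w_a,\underline w_J,w_{S\setminus(J\cup\{a\})}\big)=0.
$$

The terms with $J\ne\varnothing$ vanish by Step 2. Hence $F_S$ vanishes whenever any one coordinate is at its maximum. Similarly,

$$
\sum_{J\subseteq S}(-1)^{|J|}F_S(\overline w_J,w_{S\setminus J})=0,
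$$

and now only the term $F_S(w)$ remains. This proves the claim.

**Step 4: part 1.** Applying (6) along a topological order gives $g_V=\prod_vg_{\operatorname{pa}(v)\cup\{v\}}/g_{\operatorname{pa}(v)}$, and similarly for $g'_V$. All families have at most $p-2$ genes, so Step 3 gives $g_V=g'_V$. By (6) and (B3), two genes are d-separated by all the others exactly when they are conditionally independent under the normalized $\gamma_V$. The moral graphs are therefore equal.

**Step 5: part 2.** Let $v_1,\dots,v_p$ be an order showing that $G$ is loose, and put $A_k=\{v_1,\dots,v_k\}$. We prove $F_{A_k}=0$ for $k=p,\dots,2$ by downward induction. The case $k=p$ is Step 4.

Suppose $F_{A_k}=0$. Let $Q$ be the parent set of $v_k$ in $G$, and let $J=A_{k-1}\setminus Q$. By (6) for $G$, under the normalized measure $\gamma_{A_k}=\gamma'_{A_k}$, the gene $v_k$ is independent of each $j\in J$ given the rest of $A_k$. By (B3), these relations are d-separations in $G'$. The intersection property of d-separation then shows that

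$$
Q\text{ d-separates }v_k\text{ from }J\text{ in }G'.\tag{8}
$$

We can now apply (6) to these sets in both models, which gives

$$
0=F_{A_k}=F_{A_{k-1}}+F_{Q\cup\{v_k\}}-F_Q.
$$

Fixing $w_{v_k}$ shows that $F_{A_{k-1}}$ is a function of $w_Q$ alone. For $k\ge3$ we have $|Q|\le k-3=|A_{k-1}|-2$, so Step 3 gives $F_{A_{k-1}}=0$.

Thus (8) holds for every $k\ge2$. These statements form the ordered local Markov property of $G$. They imply all d-separations of $G$ through the semigraphoid axioms, which d-separation in $G'$ satisfies (Verma & Pearl, 1988). So every d-separation of $G$ holds in $G'$. Exchanging the two models proves Markov equivalence. ∎

## C Proof of Theorem 4

Let $k=p_0(1+2\Delta)$. Define the distance between two laws of $\mathbf X$ as

$$
\max_{1\le|A|\le k}\ \sup_x\ \big|\mathbb P(\mathbf X_A=x)-\mathbb P'(\mathbf X_A=x)\big|.
$$

**Separation.** We claim that there is $c>0$, independent of $p$, such that regular models with different Markov networks are at distance at least $c$.

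Suppose not, and take a sequence of such pairs with distances tending to zero. In each pair, we may assume that some edge $ij$ belongs to $H$ and not to $H'$. Let $K$ be given by (R3) for this edge. Let $B$ be the set of genes outside $K$ with a neighbor in $K$ in $H\cup H'$, and put $A=K\cup B$, so that $|A|\le k$.

By (R2), the event $\{\mathbf Z_B=0\}$ has probability at least $\theta^k$ in both models. By (2), the conditional laws of $\mathbf Z_K$ given this event are $P^K$ and $P'^K$. Pass to a subsequence along which $|B|$ and the positions of $i,j$ in $K$ are fixed, and along which $P^K\to Q$ and $P'^K\to Q'$ in total variation, with $Q,Q'\in\mathcal F$.

Give $[0,\infty)$ the topology in which $0$ is isolated and $(0,\infty)$ has its usual topology. By (R2), the laws of $U\mathbf Z_A$ and $U'\mathbf Z'_A$ are tight. Along a further subsequence, both converge weakly. Poisson probabilities are bounded continuous functions of the intensities, so the two limits give the same law of counts. By the argument in A.1, the two limits are equal.

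In this topology, the event $\{z_B=0\}$ is both open and closed, and the map $z\mapsto[z_K]$ is continuous. Conditioning on the event and passing to the limit shows that $Q$ and $Q'$ give the same law of the composition. By Proposition 1 and Theorem 2, $Q'$ is a rescaling of $Q$.

Now consider the total variation distance to the set of laws satisfying $Z_i\perp\!\!\!\perp Z_j\mid\mathbf Z_{K\setminus\{i,j\}}$. This function is continuous in total variation and invariant under rescaling. It is at least $\eta$ at every $P^K$ in the sequence, and zero at every $P'^K$ by (2). So it takes different values at $Q$ and $Q'$, a contradiction.

**Estimation.** Return the Markov network of any regular model at distance less than $c/2$ from the empirical law, or the empty graph if there is none. By separation, the answer is correct whenever the true model is within this distance.

Fix $A$, and let $e_A$ be the largest absolute difference between the empirical and true probabilities of a value of $\mathbf X_A$. Bounding it by the $\ell_2$ norm gives $\mathbb Ee_A\le n^{-1/2}$. Changing one cell changes $e_A$ by at most $1/n$. For $n\ge16/c^2$, McDiarmid's inequality therefore gives

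$$
\mathbb P(e_A\ge c/2)\le e^{-nc^2/8}.
$$

There are at most $p^k$ sets $A$, so the error probability is at most $p^ke^{-nc^2/8}$. This is at most $\alpha$ when $n\ge16kc^{-2}\log(p/\alpha)$. ∎
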